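# A Short Proof of Strong Convergence of a Hybrid Method for the Split Feasibility Problem in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Kawasaki and Manaka on the hybrid method with generalized projections for a consistent split feasibility problem. The spaces are reflexive, strictly convex, and smooth, and their duality mappings satisfy two quadratic inequalities, which follow from the original hypotheses by scaling. For step sizes up to an explicit bound, one chain of inequalities shows both that the iteration is well defined and that its limit is a solution. The whole original range of step sizes is covered, as is the version with sunny generalized nonexpansive retractions.

## 1. Introduction

Let $E$ and $F$ be real Banach spaces, let $C\subset E$ and $D\subset F$ be closed convex sets, and let $A:E\to F$ be a bounded linear operator. The split feasibility problem asks for a point of
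$$S=C\cap A^{-1}(D).$$
Censor and Elfving [1] and Byrne [2] studied it in finite dimensions. Takahashi [3] solved it in uniformly convex and smooth spaces by a hybrid method with metric projections. Kawasaki and Manaka [4] (see also [5]) used generalized projections $\Pi$ instead. Starting from $x_1\in E$ and $D_0=C$, their iteration is
$$
\begin{cases}
z_n=J_E^{-1}\bigl(J_E-rA^*(J_F-J_F\Pi_D)A\bigr)x_n,\\
C_n=\{z\in C\mid\langle z_n-z,\,J_Ex_n-J_Ez_n\rangle\ge0\},\\
D_n=\{z\in D_{n-1}\mid\langle x_n-z,\,J_Ex_1-J_Ex_n\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap D_n}x_1,
\end{cases}\tag{1}
$$
where $J_E$ and $J_F$ are the duality mappings. Their main theorem [4, Theorem 22] states that $x_n\to\Pi_Sx_1$ if $S\ne\emptyset$, the step size $r>0$ is small, and the spaces satisfy the geometric conditions recalled in Section 4.

The proof in [4] uses three lemmas on families of convexity and smoothness functions, with a new radius chosen at each iteration. Its conclusion also needs two additions. The limit is not shown to lie in $A^{-1}(D)$, and the passage to [4, (96)] uses norm continuity of $J_E$, although the norm of $E$ is not assumed Fréchet differentiable.

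The hybrid method goes back to Haugazeau [6] and Solodov and Svaiter [7], with Banach space versions by Kamimura and Takahashi [8] and Bauschke and Combettes [9]. General convergence principles for related schemes, such as [10, Proposition 2.5] and the finite-dimensional [11, Theorem 3.6], leave two things to be checked: that the half-spaces contain the solutions, and that cluster points are solutions. For a split problem close to ours, Zhou, Tan, and Li [12] check them using Xu's inequality [13] and uniform continuity of the duality mapping on bounded sets.

In this paper, we prove the theorem of Kawasaki and Manaka from the two inequalities
$$\langle x-y,\,J_Ex-J_Ey\rangle\le a\|J_Ex-J_Ey\|^2\qquad(x,y\in E),\tag{2}$$
$$\langle u-v,\,J_Fu-J_Fv\rangle\ge b\|J_Fu-J_Fv\|^2\qquad(u,v\in F),\tag{3}$$
which their hypotheses imply for some $a,b>0$. When $ra\|A\|^2\le b$, both checks reduce to the single chain (6) below. No auxiliary functions, radii, or case distinctions occur in the convergence proof. It does not use the inequalities of [8, 13], and it needs only the norm-to-weak continuity of $J_E$ that smoothness already provides.

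We keep the standard Cauchy argument for nested sets, found in [4] and [11, Lemma 3.5]. The two lemmas of Section 2 are also known in substance, and we include their short proofs. Section 3, which is not needed for convergence, recovers the characterizations of solutions in [4]. Section 4 contains the main proof.

## 2. Preliminaries

Throughout this section, $X$ is a reflexive, strictly convex, and smooth real Banach space. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The duality mapping $J=J_X$ sends $x$ to the unique $Jx\in X^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. We use two textbook facts [14, 15].

**(P1)** The mapping $J$ is a homogeneous, strictly monotone bijection of $X$ onto $X^*$, and it is the Gâteaux derivative of $\frac12\|\cdot\|^2$. The space $X^*$ is again reflexive, strictly convex, and smooth, with duality mapping $J^{-1}$.

**(P2)** Both $J$ and $J^{-1}$ are norm-to-weak continuous.

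For (P2), note that if $x_n\to x$, then every weak subsequential limit $f$ of the bounded sequence $\{Jx_n\}$ satisfies $\|f\|\le\|x\|$ and $\langle x,f\rangle=\|x\|^2$. Hence $f=Jx$. The same argument applies in $X^*$.

**Definition 1.** For $x,y\in X$, put
$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad H(x,y)=\{z\in X\mid\langle y-z,\,Jx-Jy\rangle\ge0\}.$$

Clearly $V\ge0$, and $H(x,y)$ is closed and convex. Expanding the terms gives
$$V(z,x)=V(z,y)+V(y,x)+2\langle y-z,\,Jx-Jy\rangle,\tag{4}$$
so that
$$z\in H(x,y)\iff V(z,y)+V(y,x)\le V(z,x).\tag{5}$$

Let $K\subset X$ be nonempty, closed, and convex. The function $V(\cdot,x)$ is continuous, coercive, and strictly convex, so it has a unique minimizer on $K$. This is Alber's generalized projection $\Pi_Kx$ [16]. The derivative of $V(\cdot,x)$ at $y$ is $2(Jy-Jx)$, so the first-order condition for a minimum reads as follows.

**(P3)** A point $y\in K$ equals $\Pi_Kx$ if and only if $K\subset H(x,y)$.

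The next lemma is an instance of the familiar duality between smoothness and convexity.

**Lemma 2.** *If $X$ satisfies (2) with $a>0$, then $\|z-y\|^2\le2aV(z,y)$ for all $y,z\in X$.*

*Proof.* Choose $x$ with $Jx-Jy=J(z-y)/(2a)$. By (2),
$$V(y,x)\le V(y,x)+V(x,y)=2\langle x-y,\,Jx-Jy\rangle\le\frac{\|z-y\|^2}{2a}.$$
The last term of (4) equals $-\|z-y\|^2/a$. Hence $0\le V(z,x)\le V(z,y)-\|z-y\|^2/(2a)$. ∎

The rest of this section is needed only to restate the results in terms of retractions.

**Definition 3** ([17])**.** A retraction $R$ of $X$ onto a subset $M$ is *generalized nonexpansive* if $V(Rx,y)\le V(x,y)$ for all $x\in X$ and $y\in M$. It is *sunny* if $R(Rx+t(x-Rx))=Rx$ for all $x\in X$ and $t\ge0$.

The following identification is due to Kohsaka and Takahashi [18].

**Lemma 4.** *Let $K\subset X$ be nonempty, closed, and convex. There is exactly one sunny generalized nonexpansive retraction of $X^*$ onto $J(K)$, namely $R_{J(K)}=J\Pi_KJ^{-1}$.*

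*Proof.* Write a retraction onto $J(K)$ as $JQJ^{-1}$, where $Q$ retracts $X$ onto $K$. For $x\in X$, put $y=Qx$ and $x_t=J^{-1}(Jy+t(Jx-Jy))$. Since $V_{X^*}(Jx,Jz)=V_X(z,x)$, the two required properties become
$$V(z,Qx)\le V(z,x),\qquad Qx_t=Qx\qquad(x\in X,\ z\in K,\ t\ge0).$$
For $Q=\Pi_K$ they follow from (P3), (5), and the inclusion $H(x,y)\subset H(x_t,y)$.

Conversely, the two properties give $V(z,y)\le V(z,x_t)$ for $z\in K$. By (4), this implies $\langle x_t-z,\,Jy-Jx_t\rangle\le0$. Thus $\langle x_t-z,\,Jx-Jy\rangle\ge0$ for $t>0$. As $t\downarrow0$, (P2) gives $x_t\rightharpoonup y$. Therefore $K\subset H(x,y)$, and $y=\Pi_Kx$. ∎

## 3. Equations Characterizing the Solutions

The argument in this section is that of [3, 4], with the cases treated together. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$. By the first-order condition, $y\in K$ equals $P_Kx$ exactly when $\langle y-z,\,J(x-y)\rangle\ge0$ for all $z\in K$.

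**Theorem 5.** *Let $E$ and $F$ be reflexive, strictly convex, and smooth, let $S\neq\emptyset$, and let $r>0$. Let $W$ be either $J_F(I_F-P_D)A$ or $(J_F-J_F\Pi_D)A$. For $z\in E$, the following are equivalent:*

1. $z\in S$;
2. $z=P_C(z-rJ_E^{-1}A^*Wz)$;
3. $z=\Pi_CJ_E^{-1}(J_Ez-rA^*Wz)$.

*Proof.* Each of the two equations says that $z\in C$ and $\langle Az-Ay,\,Wz\rangle\le0$ for all $y\in C$. This holds if $z\in S$, because then $Wz=0$. Conversely, suppose it holds. Take $s\in S$, and let $q\in D$ be the projection of $Az$ that occurs in $W$. The first-order condition for $q$ gives
$$\langle Az-q,\,Wz\rangle\le\langle Az-As,\,Wz\rangle\le0.$$
For either choice of $W$, the left side is positive unless $Az=q$. Hence $Az\in D$. ∎

This is [4, Theorem 16]. By Lemma 4, each equation in [4, Theorem 18] is one of these four equations, so that theorem follows too.

## 4. Strong Convergence of the Hybrid Method

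**Theorem 6.** *Let $E$ and $F$ be reflexive, strictly convex, and smooth real Banach spaces satisfying (2) and (3) with $a,b>0$. Let $C\subset E$ and $D\subset F$ be closed and convex, let $A:E\to F$ be bounded and linear, and suppose that $S=C\cap A^{-1}(D)\ne\emptyset$. If $r>0$ and $ra\|A\|^2\le b$, then for every $x_1\in E$ the sequence (1) is well defined and converges strongly to $\Pi_Sx_1$.*

*Proof.* Whenever $x_n$ is defined, put $y_n=\Pi_DAx_n$ and $w_n=J_FAx_n-J_Fy_n$, so that $J_Ex_n-J_Ez_n=rA^*w_n$. Let $s\in S$. Using in turn (2), the bound on $r$, (3), and (P3), we get
$$
\begin{aligned}
\langle x_n-z_n,\,J_Ex_n-J_Ez_n\rangle
&\le ar^2\|A\|^2\|w_n\|^2\le rb\|w_n\|^2\\
&\le r\langle Ax_n-y_n,\,w_n\rangle\\
&\le r\langle Ax_n-As,\,w_n\rangle
=\langle x_n-s,\,J_Ex_n-J_Ez_n\rangle.
\end{aligned}\tag{6}
$$

*The sequence is well defined.* Comparing the two ends of (6) shows that $S\subset C_n$. If also $S\subset D_n$, then the closed convex set $C_n\cap D_n$ is nonempty, so $x_{n+1}$ exists. By (P3),
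$$S\subset C_n\cap D_n\subset D_n\cap H(x_1,x_{n+1})=D_{n+1}.$$
Since $D_1=C$, induction shows that $x_n$ exists and $S\subset D_n$ for all $n$.

*The sequence converges.* Put $d_n=V(x_n,x_1)$. The set $D_n\subset H(x_1,x_n)$ contains $s$ and every $x_m$ with $m>n$. Hence (5) gives
$$d_n\le V(s,x_1),\qquad 0\le V(x_m,x_n)\le d_m-d_n\quad(m>n).$$
Thus $\{d_n\}$ converges, and $\{x_n\}$ is Cauchy by Lemma 2. Its limit $p$ lies in $C$ and satisfies $V(p,x_1)\le V(s,x_1)$ for every $s\in S$. To conclude that $p=\Pi_Sx_1$, it remains to show that $Ap\in D$.

*The limit is a solution.* Since $x_{n+1}\in C_n\subset H(x_n,z_n)$, (5) gives
$$V(x_{n+1},z_n)\le V(x_{n+1},x_n)\le d_{n+1}-d_n\to0.$$
So $z_n\to p$ by Lemma 2, and $J_Ex_n-J_Ez_n\rightharpoonup0$ by (P2). As $x_n-s$ converges strongly, the right end of (6) tends to zero, and therefore $w_n\to0$. By (3), $J_F$ is Lipschitz with constant $1/b$, so
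$$J_Fy_n=J_FAx_n-w_n\to J_FAp.$$
Now (P2) gives $y_n\rightharpoonup Ap$. Since $y_n\in D$ and $D$ is weakly closed, $Ap\in D$. ∎

We now check that Theorem 6 contains the convergence theorems of [4]. Their hypotheses concern strictly increasing functions $g_\rho,g_\rho^*:[0,\infty)\to[0,\infty)$, written $g_{2,\rho}$ and $g^*_{2,\rho}$ there, which are attached to $F^*$ and $E^*$ respectively. By (P1), the defining inequalities [4, (10), (12)] read
$$
\begin{aligned}
\langle u-v,\,J_Fu-J_Fv\rangle&\ge g_\rho(\|J_Fu-J_Fv\|)&&(\|u\|,\|v\|\le\rho),\\
\langle x-y,\,J_Ex-J_Ey\rangle&\le g^*_\rho(\|J_Ex-J_Ey\|)&&(\|x\|,\|y\|\le\rho).
\end{aligned}\tag{7}
$$
The conditions imposed on $F^*$ and $E^*$ are
$$b:=\inf_{\rho>0}g_\rho(1)>0,\tag{$*1$}$$
$$L:=\sup_{\rho>0,\ 0<t<r_0}\frac{g_\rho^*(t)}{t^\alpha}<\infty\quad\text{for some }r_0>0\text{ and }\alpha>1.\tag{$*2$}$$

**Corollary 7** ([4, Theorems 22 and 23])**.** *Let $E$ be uniformly convex and smooth, let $F$ be strictly convex, reflexive, and uniformly smooth, and assume $(*1)$ and $(*2)$. Let $C$, $D$, $A$, and $S\ne\emptyset$ be as in Theorem 6, with $A\ne0$, and let*
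$$0<r<\min\Bigl\{r_0,\ \Bigl(\frac{b}{L\|A\|^2}\Bigr)^{1/(\alpha-1)}\Bigr\}.\tag{8}$$
*Then, for every $x_1\in E$, the sequence (1) converges strongly to $\Pi_Sx_1$. If the first and last lines of (1) are replaced by*
$$z_n=J_E^{-1}\bigl(J_E-rA^*(I_{F^*}-R_{J_F(D)})J_FA\bigr)x_n,\qquad x_{n+1}=J_E^{-1}R_{J_E(C_n\cap D_n)}J_Ex_1,$$
*then the resulting sequence converges strongly to $J_E^{-1}R_{J_E(S)}J_Ex_1$.*

*Proof.* Both spaces are reflexive, strictly convex, and smooth. Put $a=Lr^{\alpha-2}$, so that $ra\|A\|^2<b$ by (8). Inequalities (2) and (3) are homogeneous of degree two and trivial for equal points. It therefore suffices to check (2) when $\|J_Ex-J_Ey\|=r$, and (3) when $\|J_Fu-J_Fv\|=1$. These cases follow from (7) with $\rho$ large, because $g^*_\rho(r)\le Lr^\alpha=ar^2$ and $g_\rho(1)\ge b$. Hence Theorem 6 applies.

By Lemma 4, the second iteration is identical to (1), and $J_E^{-1}R_{J_E(S)}J_E=\Pi_S$. ∎

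**Remark 8.** The range (8) is exactly the one obtained in [4, (78)]. Theorem 6 admits every positive step size up to and including $b/(a\|A\|^2)$, and this bound cannot be increased in general. Indeed, take $E=F=C=\mathbb R$, $D=\{0\}$, $A=I$, $a=b=1$, and $x_1=1$. For $r>1$ we find
$$x_2=1-r,\qquad D_2=(-\infty,\,1-r],\qquad C_2=[(1-r)^2,\,\infty).$$
These two sets are disjoint, so $x_3$ does not exist.
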